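# Universal List Prediction of $m$-ary Sequences: The Minimax Constant for Long Lists, Attained with Little Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential prediction of $m$-ary individual sequences by lists of $\ell$ letters, also known as no-regret caching, is considered. When $\ell\to\infty$, $n/\ell\to\infty$ and $\ell/m\to\rho<1$, the minimax regret over $n$ rounds is shown to be $(\kappa(\rho)+o(1))\sqrt{\ell n}$, where $\kappa(\rho)$ is the value of a stopping problem for one Brownian motion. For all $m,\ell,n$ and $0<\epsilon\le1$, regret within $\epsilon\sqrt{\ell n}$ of the minimax value is attained by a predictor that keeps $O(\epsilon^{-2}\ell\log^6 n)$ words between rounds. The memory bound assumes that the sequence is fixed in advance, and does not charge for computation within a round.**

## I. Introduction

Let $1\le\ell\le m$ and $n\ge 2$. In each round $t\le n$, a predictor $\mathscr P$ that has seen $y^{t-1}$ announces a random list $\mathcal L_t\subseteq[m]$ of at most $\ell$ letters. It scores a *hit* if $y_t\in\mathcal L_t$. The sequence $y^n\in[m]^n$ is arbitrary but fixed in advance. Writing $k_a$ for the count of letter $a$ in $y^n$, define

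$$G^*:=\max_{|\mathcal A|=\ell}\sum_{a\in \mathcal A}k_a,\qquad \mathrm{Reg}(\mathscr P,y^n):=G^*-\sum_{t=1}^n\mathsf P(y_t\in\mathcal L_t),$$

$$\mathrm{Reg}(\mathscr P):=\max_{y^n}\mathrm{Reg}(\mathscr P,y^n),\qquad V_n(m,\ell):=\inf_{\mathscr P}\mathrm{Reg}(\mathscr P).$$

The case $\ell=1$ is universal prediction under the Hamming loss. Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [2] to every alphabet, with regret at most $2\sqrt n$. She also pointed to the lack of a sharp constant like Cover's $V_n(2,1)\sim\sqrt{n/2\pi}$ [3].

For general $\ell$ this is the caching problem of Paschos et al. [4]. The best bounds that we know of are $\sqrt{\ell n/2\pi}$ from below, asymptotically in $n$ and for $m\ge2\ell$ [5], and $\sqrt{\ell(1-\ell/m)n}$ from above [6]. We close this gap for long lists.

Let $B$ be a standard Brownian motion, whose filtration also contains an independent uniform variable at time $0$. An *$S$-rule* is a stopping time $\tau\le S$ together with an event $A\subseteq\{\tau=S\}$ that is determined by time $S$. For $0\le\rho<1$, let

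$$\kappa(\rho):=\sup\left\{\frac{\mathsf E[B_S\mathbb 1_A]}{\sqrt{\mathsf P(A)\,\mathsf E\tau}}\;:\;\mathsf P(A)\ge\rho,\ \mathsf P(A)>0\right\}.\tag{1}$$

By Brownian scaling, this does not depend on $S>0$.

*Theorem 1:* If $\ell\to\infty$, $n/\ell\to\infty$ and $\ell/m\to\rho\in[0,1)$, then

$$\frac{V_n(m,\ell)}{\sqrt{\ell n}}\to\kappa(\rho).$$

Moreover, $\kappa(\rho)<\sqrt{1-\rho}$ and $\kappa(0)>0.92$.

No other relation among $m,\ell,n$ is required. In particular, for large alphabets the regret is more than twice the lower bound of [5], and strictly below the upper bound of [6].

Our second result is that the memory, like the regret, need not grow with the alphabet when it is measured in words. A *word* has $\lceil\log_2(mn)\rceil$ bits. We count the state carried from one round to the next. Fresh random bits and computation within a round are free.

*Theorem 2:* For all $m,\ell,n$ and every integer $K\ge\ell$, there is a predictor $\mathscr P^{\rm mem}$ that stores $O(K\log^6n)$ words and satisfies

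$$\mathrm{Reg}(\mathscr P^{\rm mem})\le V_n(m,\ell)+11\,\ell\sqrt{n/K}.$$

Thus $O(\ell\log^7n)$ words attain the constant in Theorem 1. For $\ell=1$ and $m\ge2$, where $V_n(m,1)=\Theta(\sqrt n)$ [1], $O(\log^7n)$ words attain $(1+o(1))V_n(m,1)$.

For $m$ general experts and $M\le m$ bits, with $M$ at least polylogarithmic, the optimal regret is $\widetilde\Theta(\sqrt{mn/M})$ [7]–[9]. Peng and Rubinstein [9] ask what can be gained in structured problems. Theorem 2 answers this for list prediction.

*Organization:* Section II studies the stopping problem and constructs the predictors. Section III proves the regret bounds, and shows that Theorem 2 fails if the sequence may react to earlier predictions. Section IV lists what remains open.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. The vector $\mathbf e_a$ is a standard basis vector, and $\varphi$ and $Q$ are the standard normal density and upper tail. Subscripts on $w$ denote partial derivatives.

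## II. List Prediction as Optimal Stopping and Strategies

### A. Reduction to marginals

*Observation 1:* The regret depends only on the marginals $p_t(a)=\mathsf P(a\in\mathcal L_t)$. These lie in

$$\mathcal C:=\Big\{\mathbf p\in[0,1]^m:\sum_ap(a)\le\ell\Big\}.$$

Conversely, systematic sampling [10] realizes every point of $\mathcal C$.

Let $U_n(\mathbf k)$ be the sum of the $\ell$ largest entries of $\mathbf k$, and let

$$U_{t-1}(\mathbf k):=\min_{\mathbf p\in\mathcal C}\max_{a}\big[U_t(\mathbf k+\mathbf e_a)-p(a)\big].\tag{2}$$

Backward induction gives $U_0(\mathbf 0)=V_n(m,\ell)$.

Appending a most frequent letter raises $G^*$ by one, so it cannot lower the regret. Hence $U_{n-1}\ge U_n$, and inductively $U_{t-1}\ge U_t$. For the same reason, $\mathrm{Reg}(\mathscr P)$ also bounds the regret on shorter sequences. Finally, $V_n(m,\ell)$ is nondecreasing in $m$, since a predictor can be restricted to a subalphabet.

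### B. The stopping problem for one letter

We first prove the two inequalities in Theorem 1.

*Proposition 1:* $\kappa(\rho)<\sqrt{1-\rho}$ for $0\le\rho<1$, and $\kappa(0)>0.92$.

*Proof:* Take a $1$-rule with $\alpha=\mathsf P(A)\in(0,1)$; the case $\alpha=1$ gives ratio $0$. Put $u=\mathsf E\tau/\alpha$. Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $B_1$ given $A$. The squared ratio in (1) is $\mu^2/u$. From $\mathsf EB_\tau=0$, $\mathsf EB_\tau^2=\mathsf E\tau$ and Cauchy–Schwarz on $A^c$,

$$u\ge\sigma^2+\frac{\mu^2}{1-\alpha}.$$

Conditioning at time $1/2$ shows that the density of $B_1$ given $A$ is at most $\mathsf P(\tau>1/2)/(\alpha\sqrt\pi)\le2u/\sqrt\pi$. A density bounded by $D$ has variance at least $1/(12D^2)$. Therefore

$$\frac{\mu^2}{u}\le(1-\rho)\Big(1-\frac{\pi}{48u^3}\Big).$$

If $\rho>0$, then $u\le1/\rho$ and the strict inequality follows. If $\rho=0$, large $u$ remains to be handled. The Burkholder–Davis–Gundy inequality gives $\alpha\mu^4\le\mathsf EB_\tau^4\le C\,\mathsf E\tau^2\le C\alpha u$, so $\mu^2/u\le\sqrt{C/u}$.

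For the lower bound, stop when $B$ hits $-\delta$. Let $A$ be the event that this has not happened by time $1$ and that $B_1>z$, where $z>0$. By reflection, $\mathsf P(\tau>s)=\mathsf P(|B_s|<\delta)$ for $s<1$, and surviving paths end with density $\varphi(x)-\varphi(x+2\delta)$ on $x>-\delta$. As $\delta\to0$,

$$\mathsf E\tau\sim4\delta\varphi(0),\qquad\mathsf P(A)\sim2\delta\varphi(z),\qquad\mathsf E[B_1\mathbb 1_A]\sim2\delta\big(z\varphi(z)+Q(z)\big).$$

The ratio tends to $(z\varphi(z)+Q(z))/\sqrt{2\varphi(0)\varphi(z)}$, which equals $0.923\ldots$ at $z=3/4$. ∎

Next we turn (1) into a potential function.

*Lemma 1:* Let $0\le\rho<1$ and $0<\epsilon<S<T$. There are $b,x_0\in\mathbb R$, $c>0$, and a smooth function $w(s,x)$ on $[0,S-\epsilon]\times\mathbb R$ with bounded $w_{xxx}$, such that:

1. $w\ge(x-b-c(S-s))^+$, $\;0\le w_x\le1$, and $w=0$ for $x\le -x_0$;
2. $w_s+\frac12w_{xx}\le c$ and $w_s\le c\,w_x$;
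3. $b+cT+M\,w(0,0)\le\kappa(\rho)\sqrt T+\epsilon$ for every $M>0$ with $M\rho\le1$.

*Proof:* Let $F(\alpha,u)$ be the supremum of $M\,\mathsf E[B_S\mathbb 1_A]$ over $S$-rules and $M>0$ satisfying

$$M\rho\le1,\qquad M\,\mathsf P(A)=\alpha,\qquad M\,\mathsf E\tau\le u.$$

The function $F$ is concave, because two weighted rules can be mixed at time $0$ in proportion to their weights. It is nondecreasing in $u$. Every rule satisfies

$$\mathsf E[B_S\mathbb 1_A]=\mathsf E[B_\tau\mathbb 1_A]\le\sqrt{\mathsf P(A)\,\mathsf E\tau},\tag{3}$$

so $F\le\sqrt{\alpha u}$. The rule with $\mathsf P(A)=1$ shows that $F\ge0$ near $(1,T)$. Hence $F$ has a supergradient $(b',c')$ at $(1,T)$, with $c'\ge0$. Also, $F(1,T)\le\kappa(\rho)\sqrt T$ by (1).

Set $\delta=\epsilon/(1+T)$, $b=b'+\delta$ and $c=c'+\delta$. Define

$$v(r,x):=\sup_{r\text{-rules}}\mathsf E\big[(x+B_r)\mathbb 1_A-c\tau\big].$$

For every admissible $M$, the supergradient inequality gives

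$$b'+c'T+M\,v(S,-b')\le\kappa(\rho)\sqrt T.\tag{4}$$

The function $v$ is nondecreasing and $1$-Lipschitz in $x$. Stopping at once, or always accepting, gives $v\ge(x-cr)^+$. The right side of (3) is at most $\mathsf P(A)/(4c)+c\,\mathsf E\tau$, so $v=0$ for $x\le-1/(4c)$. For $0<u<r$ we also have

$$v(r,x)\ge v(r-u,x-cu),\qquad v(r,x)\ge\mathsf E\,v(r-u,x+B_u)-cu.\tag{5}$$

For the first inequality, follow an $(r-u)$-rule and continue for time $u$ on its event $A$. For the second, wait for time $u$ and then follow a nearly optimal rule. By the Lipschitz property, that rule can be selected from a countable family.

Let $\xi,\xi'$ be independent, with smooth densities compactly supported in $(0,\delta)$. Put

$$w(s,x):=\mathsf E\,v\big(S-s-\xi,\ x-b'-c\xi-\xi'\big).$$

This convolution is smooth, and $w_{xxx}$ is bounded because $v$ is $1$-Lipschitz in $x$. Property 1 follows from the corresponding properties of $v$. Averaging (5) and letting $u\downarrow0$ gives property 2. Finally, $w(0,0)\le v(S,-b')$ by (5) and monotonicity, so (4) gives property 3. ∎

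### C. A water-filling strategy

Fix $\epsilon>0$, $T=1+4\epsilon$ and $\epsilon<S<T$, and take $w$ from Lemma 1. Let $h=\sqrt{n/\ell}$. For a count $k$ and a *price* $0\le\lambda\le\lambda_{\max}:=(S-\epsilon)h^2$, define

$$W(k,\lambda):=h\,w\Big(\frac{\lambda}{h^2},\frac{k-\lambda}{h}\Big),\qquad\Delta W(k,\lambda):=W(k+1,\lambda)-W(k,\lambda).$$

Let $C_w=\sup|w_{xxx}|/6$ and $\gamma=c/h+C_w/h^2$. We take $h$ large enough that $\gamma<1$, and set

$$p(k,\lambda):=\frac{(\Delta W(k,\lambda)-\gamma)^+}{1-\gamma}\in[0,1].$$

The strategy $\mathscr P_S$ starts with $\lambda=0$. Before each round it raises $\lambda$, if necessary, to the first value at which $\sum_ap(k_a,\lambda)\le\ell$, where the $k_a$ are the current counts. It then plays the marginals $p(k_a,\lambda)$. If no value up to $\lambda_{\max}$ works, it *gives up* and plays empty lists from then on.

The strategy $\mathscr P^{\rm WF}$ applies exponential weights to the $\mathscr P_S$ with $S\in\{2\epsilon,3\epsilon,\dots\}\cap(0,1+3\epsilon]$.

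*Remark 1:* The $m$-ary FMG predictor [1, (9)–(10)] has the same form, with a piecewise linear function in place of $p$. Decoupling the letters through a price follows Whittle [11]. Potentials built from differential inequalities are familiar in the experts problem; see [12].

### D. A small-memory strategy for $\ell=1$

*Lemma 2:* For every integer $q\ge4$ there is a single-letter predictor with the following properties. It stores $O(\log^3n)$ words, and its prediction is a function of its state. On every sequence of length at most $n$, and for every letter $a$, its expected number of mistakes is at most

$$L+4L/q+q+2,$$

where $L$ is the number of symbols different from $a$.

The predictor is a chain of *stages* with independent randomness. A stage receives a prediction $z_t$ from the previous stage, and the first stage receives $z_t=1$. Each stage has $\nu=\lfloor\log_2n\rfloor+2$ registers, initially empty. A register can hold an *entry*, consisting of a letter, an integer balance and a creation time.

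At the start, the stage selects one register uniformly at random. It predicts the letter in that register whenever the register is occupied, and $z_t$ otherwise. After seeing $y_t$ it does the following.

1. Each entry, with letter $a'$ say, adds $r_t(a'):=\mathbb 1\{y_t=a'\}-\mathbb 1\{y_t=z_t\}$ to its balance. Entries with negative balance are removed.
2. If $y_t\ne z_t$, the stage tosses a coin with heads probability $1/q$. On heads it visits the entries from newest to oldest, starting with a *toll* of $1$. An entry that can afford the current toll pays it, and the toll doubles. An entry that cannot is removed. Then an entry with letter $y_t$ and balance $0$ is placed in the first free register.

Balances never exceed $n$, so at most $\lfloor\log_2n\rfloor+1$ entries pay. A free register therefore exists.

*Proof of Lemma 2:* Consider one stage and condition on its input predictions. Suppose that they make $M$ mistakes, so that $R:=\sum_tr_t(a)=M-L$.

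Let $\Pi$ be the sum of all increments in step 1, over all entries and rounds. The selected register does not affect the updates, so the stage makes $M-\mathsf E\Pi/\nu$ mistakes in expectation.

Let $\xi_t$ indicate heads in round $t$. On heads, let $Z_t=2^{j}$, where $j$ entries pay; otherwise let $Z_t=0$. The tolls collected in round $t$ total $Z_t-\xi_t$. Put $Z=\sum_tZ_t$, and let $Y$ be the total balance of the entries that survive to the end. Every removed entry leaves with balance at least $-1$, so

$$\Pi\ge Z+Y-2\sum_t\xi_t.\tag{6}$$

For each round $s$ with $r_s(a)=1$, let $\beta_s$ be the final balance that an entry created in round $s$ would have, or $0$ if it would be removed. The balance and lifetime of an entry are never affected by older entries. Hence $\beta_s$ depends only on the coins after round $s$, and

$$\mathsf EY\ge\mathsf E\sum_s\xi_s\beta_s=\frac1q\,\mathsf E\sum_s\beta_s.\tag{7}$$

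Let $F(t)=\sum_{u\le t}(r_u(a)-Z_u)$ and $N=(R-Z)^+$. The integer sequence $F$ starts at $0$, ends at $R-Z$, and rises by at most one per step. So for each $j\in[N]$ there is a round $s_j$ in which $F$ rises from $j-1$ to $j$, and after which it never falls below $j$. Necessarily $r_{s_j}(a)=1$.

An entry created in round $s_j$ would be asked for at most $Z_t$ in a later round $t$, since only newer entries pay before it. By induction on $t$, it could always pay, and its balance would be at least $F(t)-j\ge0$. Thus $\beta_{s_j}\ge N-j$.

Combining this with (6), (7) and $Z\ge R-N$ gives

$$\mathsf E\Pi\ge R-\frac{2M}q+\mathsf E\Big[\frac{N(N-1)}{2q}-N\Big]\ge\Big(1-\frac2q\Big)M-L-\frac{q+1}2.$$

The last step uses that the bracket is smallest, over integers, at $N=q$.

Let $M_i$ be the expected number of mistakes of stage $i$, and let $M^*=\big(L+\frac{q+1}2\big)/(1-\frac2q)$. We have shown that

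$$M_{i+1}-M^*\le\Big(1-\frac{1-2/q}{\nu}\Big)(M_i-M^*).$$

Since $M_0\le n$ and $q\ge4$, after $\lceil2\nu\ln n\rceil$ stages the expected number of mistakes is at most $M^*+1\le L+4L/q+q+2$. Each stage stores $O(\nu)$ words. ∎

*Remark 2:* Sampling letters and then counting them is the sample-and-hold method [13]. The analysis of a hypothetical insertion of the best expert appears in [8], [9], and a doubling argument for the pool size appears in [9]. The rounds $s_j$ are those of the cycle lemma [14], and the chain is a form of online boosting [15]. What the tolls add is that every obstacle faced by the best letter is matched by a gain in (6).

### E. A small-memory strategy for every $\ell$

Round $K$ up to a power of two. Let $d=\lceil16\ln n\rceil$, and let $D$ be the least power of two with $D\ge d^2$. If $K\ge n$ or $KD\ge m$, store the whole sequence or all the counts, respectively, and play a minimizer in (2). Theorem 2 then holds. Assume from now on that neither case occurs.

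Draw a $d$-wise independent uniform hash function $H:[m]\to[K]$. Draw $g_1,\dots,g_d:[m]\to[D]$, independently of $H$ and of one another, from a pairwise independent uniform family. Random polynomials over a binary field provide these functions in $O(d)$ words.

For $(b,i,j)\in[K]\times[d]\times[D]$, the *cell* $(b,i,j)$ is the set of letters $a$ with $H(a)=b$ and $g_i(a)=j$. Each cell runs the predictor of Lemma 2 on its own subsequence, with $q=\lceil4\sqrt{n/K}\rceil$, and counts that predictor's hits. In total this takes $O(KdD\log^3n)=O(K\log^6n)$ words.

A *configuration* $\sigma\in[d]^K$ selects the $KD$ disjoint cells $(b,\sigma_b,j)$, which we treat as the letters of a smaller alphabet. Let $\mathbf k_t^\sigma$ be their hit counts after round $t$, and let $U_t$ be given by (2) for $KD$ letters.

Set $\eta=\ell/\sqrt{nK}$. In round $t$, the predictor $\mathscr P^{\rm mem}$ does the following.

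1. It draws $\sigma$ with probability proportional to $\exp(\eta U_{t-1}(\mathbf k^\sigma_{t-1}))$.
2. It draws at most $\ell$ cells of $\sigma$, with marginals $\mathbf p^\sigma$ that attain the minimum in (2) at $\mathbf k^\sigma_{t-1}$.
3. It lists the current predictions of those cells.

The weights are functions of the stored counts, so no memory is spent on individual configurations. The two levels of hashing follow [16], and grouping experts to trade memory for regret follows [9].

## III. Upper and Lower Bounds on Regret

### A. Upper bound on $\mathrm{Reg}(\mathscr P^{\rm WF})$

We work along the limit in Theorem 1, so $h\to\infty$ and $\ell h=\sqrt{\ell n}$. For fixed $\epsilon$, only finitely many functions $w$ are used. All error terms below are therefore uniform in $y^n$.

We have $\partial_\lambda W=w_s/h-w_x$, and Taylor's theorem gives $\Delta W\le w_x+w_{xx}/(2h)+C_w/h^2$. By property 2 of Lemma 1 and $h>c$, it follows that $\partial_\lambda W\le\gamma-\Delta W$ and $\partial_\lambda W\le0$. Hence

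$$\Delta W\le\gamma+(1-\gamma)p,\qquad\partial_\lambda W\le-(1-\gamma)p.\tag{8}$$

Fix $y^n$, and write its $\ell$-th largest count as $\theta h^2$. Then $0\le\theta\le1$ and $G^*\ge\theta n$. Choose $S$ on the grid with $2\epsilon\le S-\theta\le3\epsilon$.

The strategy $\mathscr P_S$ does not give up when $h$ is large. Indeed, a letter with count $k\le\theta h^2$ has

$$\frac{k+1-\lambda_{\max}}h\le\frac1h-\epsilon h\le-x_0,$$

so $p(k,\lambda_{\max})=0$, and there are fewer than $\ell$ other letters.

Consider the potential

$$\Phi:=(1-\gamma)\ell\lambda+\sum_aW(k_a,\lambda).$$

The price rises only while $\sum_ap(k_a,\lambda)>\ell$, so by (8) raising it does not increase $\Phi$. Observing $y_t$ increases $\Phi$ by at most $\gamma+(1-\gamma)p_t(y_t)$. If $G$ is the expected number of hits, the final potential therefore satisfies

$$\Phi\le mh\,w(0,0)+\gamma n+(1-\gamma)G.\tag{9}$$

Property 1 gives $W\ge0$ and $W(k,\lambda)\ge k-(1-c/h)\lambda-h(b+cS)$. Apply the second bound to the $\ell$ most frequent letters and the first to the rest. Since $\lambda\le Sh^2$,

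$$\Phi\ge G^*-\ell h(b+cS)-\ell C_wS.\tag{10}$$

Now $\gamma(n-G^*)\le c(1-\theta)\ell h+C_w\ell$. So (9) and (10) give

$$(1-\gamma)\frac{G^*-G}{\ell h}\le b+c(1+S-\theta)+\frac m\ell\,w(0,0)+O(1/h).$$

We have $1+S-\theta\le T$. If $\rho>0$, then $m/\ell\to1/\rho$. If $\rho=0$, property 3 holds for every $M>0$, which forces $w(0,0)=0$. In both cases property 3 bounds the right side by $\kappa(\rho)\sqrt{1+4\epsilon}+\epsilon+o(1)$.

Exponential weights over $N$ strategies with gains in $[0,1]$ has regret at most $\sqrt{(n/2)\ln N}$ [17, Theorem 2.2]. Here $N\le1/\epsilon+3$, so this cost is $o(\sqrt{\ell n})$. Letting $\epsilon\to0$ proves the upper bound in Theorem 1.

### B. General lower bound on list prediction

We construct a random sequence in which each letter appears at the same rate until a stopping rule retires it.

*Discretizing a rule.* Fix $\epsilon>0$. We claim that there are an integer $J$ and continuous functions $1\ge f_0\ge\dots\ge f_J\ge0$ on $\mathbb R^J$ with the following properties. Each $f_j$ depends only on the first $j$ coordinates. Moreover, for $\mathbf Z=(B_{1/J},\dots,B_1)$, the numbers

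$$\alpha=\mathsf Ef_J(\mathbf Z),\qquad\bar\tau=\frac1J\sum_{j=0}^{J-1}\mathsf Ef_j(\mathbf Z),\qquad\mu=\mathsf E[Z_Jf_J(\mathbf Z)]$$

satisfy

$$\alpha>\rho,\qquad\frac{\mu}{\sqrt{\alpha\bar\tau}}>\kappa(\rho)-\epsilon.\tag{11}$$

To see this, take a nearly optimal $1$-rule. Mix it slightly with the rule that always accepts, so that $\mathsf P(A)>\rho$. Put $f_j=\mathsf P(\tau>j/J\mid\mathbf Z)$ for $j<J$, and $f_J=\mathsf P(A\mid\mathbf Z)$. By independence of increments, $f_j$ depends only on $Z_1,\dots,Z_j$. Also $\mathsf E\tau\le\bar\tau\le\mathsf E\tau+1/J$, so (11) holds for large $J$. Finally, approximate each $f_j$ in $L^2$ by a continuous $[0,1]$-valued function of the same coordinates, and take running minima. This preserves (11).

*The sequence.* Choose $\delta\in(0,1)$ with $(1+\delta)\rho<\alpha$, and put

$$N=\Big\lceil\frac{(1+\delta)\ell}{\alpha}\Big\rceil,\qquad u=\frac{(1-\delta)n}{N\bar\tau}.$$

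Then $u\to\infty$, and eventually $\ell\le N\le m$.

Give each $a\in[N]$ an independent unit-rate Poisson process $\Pi_a$ and an independent uniform variable $\omega_a\in[0,1]$. Let

$$X_a(s)=\Pi_a(s)-s,\qquad\mathbf Z^a=\big(X_a(ju/J)/\sqrt u\big)_{j=1}^J.$$

Letter $a$ is *alive* during $(ju/J,(j+1)u/J]$ if $\omega_a<f_j(\mathbf Z^a)$. It is *accepted* if $\omega_a<f_J(\mathbf Z^a)$.

The sequence lists the arrivals of living letters in time order. It ends at the stopping time $\zeta$, defined as the earliest of $u$, the $n$-th listed arrival, and the first checkpoint $ju/J$ after which fewer than $\ell$ letters would be alive.

Any predictor scores hits at conditional rate at most $\sum_ap(a)\le\ell$, where $\mathbf p$ is its current marginal vector. Its expected number of hits is therefore at most $\ell\,\mathsf E\zeta$. At least $\ell$ letters are alive throughout $(0,\zeta]$, and each has count $\zeta+X_a(\zeta)$. For any set $\mathcal A$ of $\ell$ such letters, chosen in hindsight, we obtain

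$$V_n(m,\ell)\ge\mathsf E\sum_{a\in\mathcal A}X_a(\zeta).\tag{12}$$

*Evaluating the bound.* For each letter, consider three variables: the indicator of acceptance, that indicator times $Z_J^a$, and $1/u$ times the number of arrivals while alive, ignoring $\zeta$. They have bounded second moments and are independent across letters. By the central limit theorem and uniform integrability, their means tend to $\alpha$, $\mu$ and $\bar\tau$.

Chebyshev's inequality now gives three limits in probability:

- the number of accepted letters, divided by $\ell$, tends to $1+\delta$;
- the total number of arrivals of living letters, divided by $n$, tends to $1-\delta$;
- the average of $X_a(u)/\sqrt u$ over the accepted letters tends to $\mu/\alpha$.

So with probability tending to one, $\zeta=u$ and at least $\ell$ letters are accepted. In that event, let $\mathcal A$ consist of the $\ell$ accepted letters with the largest $X_a(u)$. Their average is at least the average over all accepted letters. Otherwise make any admissible choice.

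The sum in (12) is bounded in absolute value by $\sum_{a\le N}\sup_{s\le u}|X_a(s)|$. By Doob's inequality, this has $L^2$ norm at most $2N\sqrt u=O(\ell\sqrt u)$. Events of vanishing probability thus contribute $o(\ell\sqrt u)$, and

$$V_n(m,\ell)\ge\Big(\frac\mu\alpha-o(1)\Big)\ell\sqrt u=\Big(\frac{\mu}{\sqrt{\alpha\bar\tau}}\sqrt{\frac{1-\delta}{1+\delta}}-o(1)\Big)\sqrt{\ell n}.$$

Letting $\delta\to0$ and then $\epsilon\to0$ completes the proof of Theorem 1. ∎

*Remark 3:* Retiring letters is essential in (1). Rules with $\tau\equiv1$, which correspond to i.i.d. uniform sources, have ratio at most $\sqrt{\mathsf E(B_1^+)^2}=1/\sqrt2$. Adversaries that are uniform on a changing subset also appear in [18].

Even for $\ell=1$, the uniform-source expression in [1, (29)] is in general only a lower bound. As $n\to\infty$ it is at most $(1+o(1))\sqrt{2n\ln m/m}$, which for large $m$ is below $V_n(2,1)\le V_n(m,1)$. The result invoked there, [19, Lemma 2], has a stability hypothesis.

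### C. Upper bound on $\mathrm{Reg}(\mathscr P^{\rm mem})$

Use the notation of Section II-E, and let

$$\Psi_t:=\frac1\eta\ln\Big(d^{-K}\sum_\sigma\exp\big(\eta U_t(\mathbf k_t^\sigma)\big)\Big).$$

Then $\Psi_0=V_n(KD,\ell)\le V_n(m,\ell)$.

Exactly one cell of $\sigma$ contains $y_t$. Let $x_t^\sigma$ be its marginal under $\mathbf p^\sigma$ if it predicted $y_t$ correctly, and $0$ otherwise. By (2) in the first case, and by $U_t\le U_{t-1}$ in the second,

$$U_t(\mathbf k_t^\sigma)\le U_{t-1}(\mathbf k^\sigma_{t-1})+x_t^\sigma.$$

Since $x_t^\sigma\in[0,1]$, Hoeffding's lemma gives $\Psi_t-\Psi_{t-1}\le\mathsf E_\sigma x_t^\sigma+\eta/8$, where $\sigma$ has the predictor's distribution. Given the state, the probability of a hit is at least $\mathsf E_\sigma x_t^\sigma$. Therefore

$$\mathrm{Reg}(\mathscr P^{\rm mem},y^n)\le V_n(m,\ell)+\frac{\eta n}8+G^*-\mathsf E\Psi_n.\tag{13}$$

Fix a best list $\mathcal A$, and let $\mathcal A_b=\mathcal A\cap H^{-1}(b)$. Call $i$ *good for $b$* if $g_i$ is injective on $\mathcal A_b$.

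The probability that some $|\mathcal A_b|\ge d$ is at most $\binom\ell dK^{1-d}\le n/d!\le1/n$. If $|\mathcal A_b|<d$, each $i$ is good independently with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ indices are then good with probability at most $e^{-d/8}\le n^{-2}$.

Since $K<n$, every $b$ has at least $d/4$ good indices, outside an event of probability $2/n$. That event contributes at most $2$ to (13), because $G^*\le n$ and $\Psi_n\ge0$.

Fix hash functions outside that event. Let $X$ count the pairs in $\mathcal A$ that collide under $H$. Call $\sigma$ good if $\sigma_b$ is good for every $b$. Every index is good when $|\mathcal A_b|\le1$, so at least a fraction $4^{-X}$ of the configurations are good. Jensen's inequality gives

$$\Psi_n\ge\operatorname*{average}_{\sigma\text{ good}}\,U_n(\mathbf k_n^\sigma)-\frac{X\ln4}\eta.$$

A good configuration places the letters of $\mathcal A$ in distinct cells. Let $L_a$ count the rounds with $y_t\ne a$ and $H(y_t)=H(a)$. By Lemma 2, any cell containing $a$ has at least $k_a-4L_a/q-q-2$ expected hits, given the hash functions.

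Over the choice of $H$, we have $\mathsf EL_a\le n/K$ and $\mathsf EX\le\ell^2/(2K)$. Substituting in (13),

$$\mathrm{Reg}(\mathscr P^{\rm mem},y^n)-V_n(m,\ell)\le\frac{\eta n}8+\frac{\ell^2\ln2}{K\eta}+\ell\Big(\frac{4n}{Kq}+q+2\Big)+2.$$

With our choices of $\eta$ and $q$, and $n>K$, the right side is at most $(\frac18+\ln2+8+2)\,\ell\sqrt{n/K}$. This proves Theorem 2. ∎

### D. Lower bound on memory when the sequence reacts

*Proposition 2:* Fix $C\ge1$, and let $\ell=1$, $m\ge n$ and $n$ be large. Suppose that a predictor has expected regret at most $C\sqrt n$ against every adversary that sees its earlier predictions. Then it stores $\Omega_C(\sqrt n)$ words.

*Proof:* We adapt the idea in [9] of penalizing recent predictions. Let the state have $M$ bits, and let $r$ be the largest multiple of $4$ not exceeding $\sqrt n/(2C)$.

The adversary draws a uniform $r$-subset $\mathcal S\subseteq[m]$ and divides time into windows of $r/4$ rounds. Call a letter *fresh* if it has been neither seen nor predicted earlier in the current window. Each $y_t$ is uniform on the fresh letters of $\mathcal S$, of which there are at least $r/2$.

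Let $I$ count the fresh predictions in a window that belong to $\mathcal S$. The expected number of hits in that window is at most $2\,\mathsf EI/r$.

First run the window from a fixed state. Given the history of the window, and which of its letters lie in $\mathcal S$, the rest of $\mathcal S$ is uniform among the fresh letters. A fresh prediction thus lies in $\mathcal S$ with conditional probability at most $2r/m$. Hence $\mathsf E(m/r)^I\le3^{r/4}\le e^{r/2}$.

Summing over the $2^M$ starting states and applying Jensen's inequality, the actual window satisfies

$$\mathsf EI\le\frac{M\ln2+r/2}{\ln(m/r)}.$$

Since $G^*\ge n/r$, the regret bound requires at least $n/(2r)$ expected hits. There are at most $8n/r$ windows, so

$$M\ln2\ge\frac r{32}\ln\frac mr-\frac r2=\Omega_C(\sqrt n\log m).$$

A word has $O(\log m)$ bits, which gives the claim. ∎

*Remark 4:* If the state is a deterministic function of the past symbols, a regret bound for individual sequences also holds against reacting adversaries. So for $m\ge n$, every such predictor with regret $O(\sqrt n)$, including the $m$-ary FMG predictor, needs $\Omega(\sqrt n)$ words. Randomizing the state reduces this to a polylogarithmic number.

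## IV. Discussion

For long lists, the minimax regret is governed by a single letter's stopping problem. Its rules tell the adversary when to retire a letter, and its value function tells the predictor how to weight the counts. For every list size, the minimax value can be approached to within $\epsilon\sqrt{\ell n}$ with a number of stored words that is nearly linear in $\ell$.

Three questions remain. First, we have no closed form for $\kappa(\rho)$, and Theorem 1 gives no rate of convergence. Second, the predictor of Lemma 2 is efficient, but $\mathscr P^{\rm mem}$ evaluates (2) and sums over all configurations. We do not claim an efficient implementation of it. Third, we do not know how far the factor $\log^6n$ can be reduced, or whether a constant number of words permits regret $O(\sqrt n)$ when $\ell=1$.
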